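\documentclass[10pt, a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[ruled, noend, noline]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\Nbar}{\overline{\mathbb{N}}}
\newcommand{\Xpred}{\widehat{X}}
\DeclareMathOperator{\B}{B}
\DeclareMathOperator{\K}{K}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{On Multi-Option Ski Rental with Many Items:\\ A Square-Root Law for Competitiveness and Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{multi-option ski rental problem} asks us to cover an unknown number of days from a menu of rental options. Constant competitive ratios and sharp consistency-robustness trade-offs are known for it, but the algorithms behind them rely on there being only one unknown quantity. We study the problem with $d$ items. An option is an arbitrarily priced bundle of non-expiring quantities of the items, and can be bought repeatedly. Each request is an arbitrary monotone requirement or penalty involving at most $\Delta$ items. The case $\Delta=1$ already contains online covering integer programs with $d$ rows and growing right-hand sides.

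We prove that the deterministic competitive ratio is $\Theta(\sqrt{d\Delta})$ for all $1\le\Delta\le d$. The algorithm runs in polynomial time, and its ratio does not depend on the number of options, the quantities, or the horizon. It treats the items as voters and buys an approximately stable committee of options in advance. For consistency $1+\lambda$ with $\lambda\in(0,1)$, the best deterministic robustness is $\Theta(\sqrt{d\Delta}/\lambda)$ if a solution is predicted and $\Theta(\sqrt{d\Delta}+1/\lambda)$ if the entire input is predicted. When $\Delta$ is a constant, randomization improves these bounds only by constant factors. For arbitrary $\Delta$, we give a randomized algorithm, not polynomial-time, that is $O(\sqrt{d\log d})$-competitive against an oblivious adversary. This is within a factor of $O(\sqrt{\log d})$ of our lower bound.
\end{abstract}

\section{Introduction}\label{sec:intro}
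The \emph{multi-item multi-option ski rental problem} extends multi-option ski rental from one unknown quantity to many. A shop offers $d$ items, such as skis, snowboards, and lift rides. It sells them in bundles, each of which has a price and contains a certain number of prepaid days of each item. We learn one day at a time which items we need, and we must always have bought enough of them. The goal is to minimize the total payment, possibly with the help of an unreliable prediction.

We allow a second generalization as well. A request may be any monotone condition on up to $\Delta$ items, for example that we have enough days of either skis or snowboards. It may also charge a finite rent that decreases with what we own, as in multislope ski rental~\cite{lotker}. We assume nothing about the prices, and nothing about the rents except monotonicity. The problem is thus a general rent-or-buy problem over $d$ kinds of goods.

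The one-item problem is well understood. Its competitive ratio is $4$ for deterministic algorithms~\cite{zhang,anand} and $e$ for randomized ones~\cite{slla}. With a prediction, an algorithm is measured by its \emph{consistency}, the ratio when the prediction is correct, and its \emph{robustness}, the ratio for an arbitrary prediction~\cite{lykouris,purohit}. Shin, Lee, and An~\cite{sla} gave a deterministic algorithm with consistency $1+\lambda$ and robustness $(1+\lambda)^2/\lambda$, which matches a lower bound of~\cite{slla}. They also proved that randomization can save at most a factor of two in this robustness. Lee et al.~\cite{lee} and Degryse et al.~\cite{degryse} have since obtained optimal randomized trade-offs for the closely related online bidding problem (the latter for robustness at least $2/\ln 2$).

These algorithms exploit the fact that, for every budget, a single solution is the best use of that budget, namely the one that lasts longest. All that remains is to choose a sequence of budgets. With two or more items there is no such solution, because different items rank the affordable solutions differently. Treating each item separately gives a ratio of $O(d)$. General-purpose online covering algorithms~\cite{alon,guptanagarajan} have ratios that grow with the numbers of options and requests, and neither number is bounded in terms of $d$. Square-root bounds are known when an item is simply covered or uncovered~\cite{ausiello,jia}. They are proved by counting the items that have been covered for good, whereas an item with unbounded demand may never be finished. To our knowledge, no $o(d)$ bound was known for arbitrary bundles and quantities, even when $\Delta=1$.

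We determine how the competitive ratio and the consistency-robustness trade-off grow with the number of items. Our results are the following, where $\lambda\in(0,1)$.
\begin{itemize}
\item We give a deterministic polynomial-time $O(\sqrt{d\Delta})$-competitive algorithm and a matching deterministic lower bound for all $1\le\Delta\le d$. In particular, covering integer programs with $d$ known rows, unbounded variables, and growing right-hand sides have competitive ratio $\Theta(\sqrt d)$, with or without randomization. The same method gives an $O(\sqrt w)$-competitive algorithm for online weighted set cover on a known set system, where $w$ is the \emph{width} of the domination order on the elements rather than their number.
\item We give a randomized algorithm that is $O(\sqrt{d\log d})$-competitive against an oblivious adversary even if every request involves all items. The deterministic ratio in this case is $\Theta(d)$.
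\item We determine the deterministic trade-off up to constant factors in the robustness. For consistency $1+\lambda$, the best robustness is $\Theta(\sqrt{d\Delta}/\lambda)$ when a solution is predicted, and $\Theta(\sqrt{d\Delta}+1/\lambda)$ when the entire input is predicted. For constant $\Delta$, the same bounds are tight for randomized algorithms. With one item, the predicted total demand determines the predicted input. With many items, knowing the order of the requests turns a product into a sum.
\end{itemize}

Table~\ref{tab:results} collects the bounds. We have not optimized the constants, and for $d=1$ they are worse than the known ones. Our randomized algorithm does not run in polynomial time, and it leaves a gap of up to $O(\sqrt{\log d})$ when $\Delta$ is unbounded.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
 & no prediction & solution predicted & input predicted\\\hline
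deterministic & $\Theta(\sqrt{d\Delta})$ & $\Theta(\sqrt{d\Delta}/\lambda)$ & $\Theta(\sqrt{d\Delta}+1/\lambda)$\\
randomized, upper bound & $O(\sqrt{d\Delta'})$ & $O(\sqrt{d\Delta'}/\lambda)$ & $O(\sqrt{d\Delta'}+1/\lambda)$\\
randomized, lower bound & $\Omega(\sqrt d)$ & $\Omega(\sqrt d/\lambda)$ & $\Omega(\sqrt d+1/\lambda)$
\end{tabular}
\caption{The competitive ratio, and the best robustness of a $(1+\lambda)$-consistent algorithm, in the worst case over menus. Here $\Delta':=\min\{\Delta,1+\ln d\}$.}
\label{tab:results}
\end{table}

The main idea comes from social choice. Regard the items as voters, each of which ranks solutions by how much of that item they supply. Jiang, Munagala, and Wang~\cite{jmw} proved that voters with monotone preferences always admit an \emph{approximately stable committee}. For us, this is a solution of cost $b$ that no solution of cost $v$ can beat on more than $O(dv/b)$ items. It takes over the role of the best solution for a budget. After buying it, our deterministic algorithm only has to discover the few items on which the optimum is still ahead. Our randomized algorithm applies the idea recursively to obtain a small family of solutions that dominates all affordable ones, and follows a perturbed leader in this family.

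We describe the deterministic algorithm in Section~\ref{sec:det} and the randomized algorithm in Section~\ref{sec:rand}. Predictions are added in Section~\ref{sec:pred}, and the lower bounds are proved in Section~\ref{sec:lb}.

\paragraph*{Related Work}
For set cover on $d$ elements, Ausiello et al.~\cite{ausiello} gave an $O(\sqrt d)$-competitive online algorithm in the unweighted case, and Jia et al.~\cite{jia} gave a universal $O(\sqrt{d\log d})$-approximation in the weighted case. A square-root dependence on the number of commodities also arises in online multi-commodity facility location~\cite{castenow}. Doron-Arad and Naor~\cite{doronarad} recently proved a lower bound of $\widetilde\Omega(\sqrt m)$ for randomized online set cover with $m$ sets. That problem is the special case of ours in which the sets are the items, they are sold separately, and one unit of an item suffices.

Koufogiannakis and Young~\cite{ky} gave a deterministic $\Delta$-competitive algorithm for arbitrary monotone constraints on $\Delta$ variables each. In their model the cost is submodular and the algorithm pays only for its final vector. Zhang and Conitzer~\cite{zc} obtained a constant ratio for combinatorial ski rental, also with submodular costs and with credit for earlier purchases. In multi-option ski rental the prices are arbitrary and every purchase is paid in full. The counters in Section~\ref{subsec:detalg} follow the greedy rule of~\cite{ky}.

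Stable lotteries over committees were introduced by Cheng et al.~\cite{cheng}. The existence statement in Lemma~\ref{lem:stable} below follows from \cite[Theorem~1]{jmw} with a better constant. We give a self-contained proof that yields a deterministic polynomial-time construction in our setting. It follows their plan of extracting quantiles from a lottery and rounding iteratively.

\section{Preliminaries}\label{sec:prelim}
Let $\Nbar:=\mathbb{Z}_{\ge0}\cup\{\infty\}$ and $[d]:=\{1,\ldots,d\}$. We are given in advance an integer $\Delta\in[d]$ and a menu of $n$ options over the items $[d]$. Option~$i$ costs $c_i\in\mathbb{Q}_{>0}$ and supplies $a_{ij}\in\Nbar$ units of item~$j$. By scaling all costs and rents, our algorithms may assume that $c_i\ge1$ for all $i$. A \emph{solution} $X$ is a finite multiset of options. Its cost is $c(X):=\sum_{i\in X}c_i$, and its \emph{supply} is the vector $y(X)$ with $y_j(X):=\sum_{i\in X}a_{ij}$. We write $X+X'$ for the sum of two multisets.

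On day $t=1,\ldots,T$, where $T$ is unknown, we receive a set $S_t\subseteq[d]$ of at most $\Delta$ items and a \emph{rent function} $r_t:\Nbar^d\to[0,\infty]$. This function is nonincreasing in every coordinate and depends only on the coordinates in $S_t$. We may then buy any options, after which we pay $r_t(y)$, where $y$ is the supply of everything bought so far. A hard requirement is a rent function with values in $\{0,\infty\}$. An offline algorithm loses nothing by making all purchases at the start, so we define
\[
\cost_t(X):=c(X)+\sum_{s=1}^t r_s(y(X))\qquad\text{and}\qquad \opt(t):=\min_X\cost_t(X).
\]
Let $\OPT(t)$ be a minimizer. We assume that $\opt(T)<\infty$. An algorithm is \emph{$\gamma$-competitive} if its expected cost is at most $\gamma\cdot\opt(T)$ on every input fixed in advance. We access the rent functions through an oracle and store solutions by their multiplicities. \emph{Polynomial time} means polynomial in $T$, $\log(2+\opt(T))$, and the encoding lengths of the menu and the oracle's answers.

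In a \emph{demand input}, one item $j$ is used on each day, and we require that $y_j$ be at least the number of uses of $j$ so far. Such inputs have $\Delta=1$. Demand inputs with $d=1$ give exactly the multi-option ski rental problem, since a purchase can always be postponed until the skis run out.

We consider two kinds of predictions. A \emph{solution prediction} is a solution $\Xpred$, and it is correct if $\cost_T(\Xpred)=\opt(T)$. For demand inputs, a prediction of the $d$ total demands yields a solution prediction by solving the offline problem. An \emph{input prediction} is a finite sequence of requests, and it is correct if it equals the input. An algorithm is \emph{$\chi$-consistent} if its expected cost is at most $\chi\cdot\opt(T)$ whenever the prediction is correct. It is \emph{$\rho$-robust} if its expected cost is always at most $\rho\cdot\opt(T)$.

A single item is easy to serve. Given an item $j$ and $v>0$, take an option $i$ maximizing $a_{ij}/c_i$ among those with $c_i\le v$, and let $\B_j(v)$ consist of $\ceil{v/c_i}$ copies of it. If there is no such option, let $\B_j(v)$ be empty. Then
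\begin{equation}\label{eq:topup}
c(\B_j(v))\le 2v,\qquad\text{and}\qquad y_j(\B_j(v))\ge y_j(X)\ \text{ whenever } c(X)\le v.
\end{equation}

Both of our algorithms use standard doubling. A \emph{phase} with parameter $v$ starts on some day with an empty solution, and serves requests until it \emph{gives up}. It does not pay the rent of the day on which it gives up.

\begin{lemma}\label{lem:doubling}
Let $\gamma\ge1$. Suppose that a phase with parameter $v$ spends at most $\gamma v$ in expectation, that it gives up on day $t$ only if $\opt(t)>v$, and that this day does not depend on its random choices. Then there is a $4\gamma$-competitive algorithm.
\end{lemma}
\begin{proof}
Buy nothing as long as this keeps the total rent at most $1$. If the input ends during this period, we are optimal, because every option costs at least $1$. Otherwise $\opt(T)\ge1$, and we run phases with $v=1,2,4,\ldots$. Each phase after the first starts on the day its predecessor gives up. A phase ignores earlier purchases, which can only lower the rent. The last parameter $V$ satisfies $V\le2\opt(T)$, so the expected cost is at most $1+\gamma(2V-1)\le4\gamma\cdot\opt(T)$.
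\end{proof}

\section{Asymptotically Optimal Deterministic Algorithm}\label{sec:det}
The goal of this section is the following theorem.

\begin{theorem}\label{thm:det}
For all $1\le\Delta\le d$, there is a deterministic polynomial-time $408\sqrt{d\Delta}$-competitive algorithm for the multi-item multi-option ski rental problem.
\end{theorem}

The algorithm rests on the next lemma, which we prove in Section~\ref{subsec:stable}. Throughout the paper, $\kappa:=720$.

\begin{lemma}[Stable solutions]\label{lem:stable}
Given $A\subseteq[d]$ and a rational $b>0$, we can compute in deterministic polynomial time a solution $\K(A,b)$ of cost at most $b$ such that every solution $X$ satisfies
\[
\bigl|\{j\in A: y_j(X)>y_j(\K(A,b))\}\bigr|\le\kappa\,|A|\,\frac{c(X)}{b}.
\]
\end{lemma}

\subsection{The algorithm}\label{subsec:detalg}
Let $k:=\lceil15\sqrt{d/\Delta}\,\rceil$. A phase begins by buying a stable solution that no solution of cost at most $v$ beats on more than $k$ items. It then keeps a counter for each item. On day $t$, it raises a \emph{charge} $u_t$ until the charge covers the rent, and raises the counters of the items in $S_t$ along with it. When the counter of item $j$ reaches $v$, it buys $\B_j(v)$ and closes the item. Algorithm~\ref{alg:det} gives the details; $y$ always denotes the current supply of the phase.

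\begin{algorithm}[ht]
\caption{A deterministic phase with parameter $v$}\label{alg:det}
buy $K^\star:=\K([d],\kappa dv/k)$\\
declare all items open and set their counters to $0$\\
\For{each day $t$}{
 $u_t\gets0$\\
 \While{$u_t<r_t(y)$}{
  raise $u_t$ and the counters of all open items in $S_t$ continuously at the same rate\\
  \lIf{the counter of an open item $j$ reaches $v$}{buy $\B_j(v)$ and close $j$}
  \lIf{the total charge of the phase reaches $(k+2)v$}{give up}
 }
 pay $r_t(y)$
}
\end{algorithm}

The supply changes at most $\Delta$ times during the while loop, so the loop can be carried out in $O(\Delta)$ discrete steps.

\subsection{Analysis}
\begin{proof}[Proof of Theorem~\ref{thm:det}]
We verify the hypotheses of Lemma~\ref{lem:doubling} with $\gamma=102\sqrt{d\Delta}$.

\emph{Cost of a phase.} The rent paid is at most the total charge, which is at most $(k+2)v$. The counters sum to at most $\Delta$ times the total charge, so at most $\Delta(k+2)$ items are closed. By~\eqref{eq:topup}, the phase spends at most
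\[
\frac{\kappa dv}{k}+(1+2\Delta)(k+2)v\le\Bigl(48\sqrt{d\Delta}+3\Delta\bigl(15\sqrt{d/\Delta}+3\bigr)\Bigr)v\le102\sqrt{d\Delta}\,v.
\]

\emph{Giving up.} Suppose that $\opt(t)\le v$. Let $y^\star:=y(\OPT(t))$ and $A:=\{j:y^\star_j>y_j(K^\star)\}$. Lemma~\ref{lem:stable} gives $|A|\le k$. Consider a moment at which the charge $u_s$ of some day $s\le t$ is being raised.

If $S_s$ contains an open item of $A$, then the counter of that item rises as well. No counter exceeds $v$, so such moments contribute at most $kv$ to the total charge.

Otherwise, every $j\in S_s$ lies outside $A$ or is closed. In both cases $y_j\ge y_j^\star$, by the definition of $A$ or by~\eqref{eq:topup}. Hence $u_s<r_s(y)\le r_s(y^\star)$ at this moment. Such moments therefore contribute at most $r_s(y^\star)$ on day $s$, and at most $\opt(t)\le v$ altogether.

The total charge through day $t$ is thus at most $(k+1)v$, and the phase does not give up by that day.
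\end{proof}

\subsection{Computing a stable solution}\label{subsec:stable}
It remains to prove Lemma~\ref{lem:stable}. We first find a solution that is stable for half of the items.

\begin{lemma}\label{lem:half}
Given a set $A$ of $m\ge1$ items and a rational $\beta>0$, we can compute in deterministic polynomial time a solution $Z$ with $c(Z)\le10\beta$ and a set $A'\subseteq A$ with $|A'|\ge m/2$ such that every solution $X$ satisfies
\[
|\{j\in A':y_j(X)>y_j(Z)\}|\le 6m\,c(X)/\beta.
\]
\end{lemma}
\begin{proof}
For $z\in\Nbar$, let $q_{ij}(z):=\min\{1,a_{ij}/(z+1)\}$ if $z$ is finite, and let $q_{ij}(\infty):=0$. This function is nonincreasing in $z$. For $z\ge1$, let $p_{ij}(z):=\inf_{z'<z}q_{ij}(z')$. Thus $p_{ij}(z)=\min\{1,a_{ij}/z\}$ for finite $z$, while $p_{ij}(\infty)$ is $1$ if $a_{ij}=\infty$ and $0$ otherwise. Every solution $X$ satisfies
\begin{align}
y_j(X)>z\quad&\Longrightarrow\quad\textstyle\sum_{i\in X}q_{ij}(z)\ge1,\label{eq:q}\\
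\textstyle\sum_{i\in X}p_{ij}(z)\ge1\quad&\Longrightarrow\quad y_j(X)\ge z.\label{eq:p}
\end{align}
We will find targets $z_j$ that are expensive to exceed on many items, yet cheap to reach on half of them.

\emph{Step 1: a baseline.} Let $Z_0:=\sum_{j\in A}\B_j(\beta/m)$, which costs at most $2\beta$, and let $z^0_j:=y_j(Z_0)$. We claim that
\begin{equation}\label{eq:width}
q_{ij}(z)\le 2mc_i/\beta\qquad\text{for all options $i$, all $j\in A$, and all $z\ge z_j^0$.}
\end{equation}
This is trivial if $c_i>\beta/m$. Otherwise, let $N:=\floor{\beta/(mc_i)}\ge\beta/(2mc_i)$. Since $N$ copies of option $i$ cost at most $\beta/m$, \eqref{eq:topup} gives $z\ge Na_{ij}$. Hence $q_{ij}(z)\le1/N$, which proves the claim.

\emph{Step 2: the targets.} We run $R:=4m\ceil{\log_2n}+1$ rounds of multiplicative weights~\cite{ahk}, starting with weight $1$ on every option. In round $s$, let $\pi^s_i$ be the weights normalized to sum to $1$. Let $\mu^s_i:=\beta\pi^s_i/c_i$, so that $\sum_ic_i\mu_i^s=\beta$. For $j\in A$, let
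\[
z^s_j:=\min\Bigl\{z\in\Nbar: z\ge z^0_j,\ \sum_i\mu^s_iq_{ij}(z)\le1\Bigr\}.
\]
This is well defined because $z=\infty$ always qualifies. Now set
\[
g^s_i:=\frac{\beta}{mc_i}\sum_{j\in A}q_{ij}(z^s_j),
\]
and multiply the weight of option $i$ by $1+\floor{g_i^s}/(2m)$.

By~\eqref{eq:width}, we have $0\le g^s_i\le2m$. By the choice of $z^s_j$, we have
\[
\sum_i\pi^s_ig^s_i=\frac1m\sum_{j\in A}\sum_i\mu_i^sq_{ij}(z_j^s)\le1.
\]
The final total weight is therefore at most $ne^{R/(2m)}$. Since $1+x\ge2^x$ on $[0,1]$, the final weight of option $i$ is at least $2^{\sum_s\floor{g^s_i}/(2m)}$. It follows that $\sum_s\floor{g_i^s}\le2m\log_2n+R\log_2e\le2R$, and hence $\sum_sg_i^s\le3R$.

Let $z_j$ be the median of $z^1_j,\ldots,z^R_j$. At least half of the rounds have $z_j^s\le z_j$, so for every option $i$,
\begin{equation}\label{eq:dual}
\sum_{j\in A}q_{ij}(z_j)\le\frac2R\sum_{s=1}^R\sum_{j\in A}q_{ij}(z_j^s)\le\frac{6mc_i}{\beta}.
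\end{equation}
Next, suppose that $z_j>z_j^0$. At least half of the rounds have $z^s_j\ge z_j$. In such a round, the minimality of $z_j^s$ gives $\sum_i\mu_i^sq_{ij}(z')>1$ whenever $z^0_j\le z'<z_j$. Taking $z'=z_j-1$, or letting $z'\to\infty$ if $z_j=\infty$, we obtain $\sum_i\mu^s_ip_{ij}(z_j)\ge1$. The average $\bar\mu$ of $\mu^1,\ldots,\mu^R$ thus satisfies
\begin{equation}\label{eq:primal}
\sum_ic_i\bar\mu_i=\beta,\qquad\text{and}\qquad\sum_i\bar\mu_ip_{ij}(z_j)\ge\frac12\ \text{ for all $j\in A$ with $z_j>z_j^0$}.
\end{equation}

\emph{Step 3: rounding.} Start with $Z:=Z_0$ and maintain $U:=\{j\in A:y_j(Z)<z_j\}$. While $|U|>m/2$, add to $Z$ an option $i$ maximizing $\sum_{j\in U}p_{ij}(z_j)/c_i$, and credit each $j\in U$ with $p_{ij}(z_j)$. Every $j\in U$ has $z_j>z^0_j$, so by~\eqref{eq:primal} this maximum is at least $|U|/(2\beta)>m/(4\beta)$. By~\eqref{eq:p}, an item has left $U$ once its credit is at least $1$, so no item collects a credit above $2$. The added options therefore cost at most $2m\cdot4\beta/m=8\beta$. In particular, the loop ends, and $c(Z)\le10\beta$.

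Let $A':=A\setminus U$ for the final set $U$. If $j\in A'$ and $y_j(X)>y_j(Z)$, then $y_j(X)>z_j$. By~\eqref{eq:q} and~\eqref{eq:dual}, the number of such items is at most
\[
\sum_{i\in X}\sum_{j\in A}q_{ij}(z_j)\le6m\,c(X)/\beta.
\]

\emph{Running time.} The weights are rationals with $O(R\log(2m))$ bits. The sum that defines $z_j^s$ has the form $\alpha+\alpha'/(z+1)$ on each of at most $n+1$ intervals of finite values, so $z^s_j$ can be computed directly. In Step~3 we may keep choosing the same option until $U$ changes, so the options can be added in at most $m$ batches.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $A_0:=A$. For $s=0,1,\ldots$, as long as $A_s\ne\emptyset$, apply Lemma~\ref{lem:half} to $A_s$ with $\beta_s:=\frac b{30}(\frac23)^s$. Let $Z_s$ and $A_s'$ be the output, and let $A_{s+1}:=A_s\setminus A'_s$. Then $|A_s|\le2^{-s}|A|$, and the sets $A_s'$ partition $A$. The solution $\K(A,b):=\sum_sZ_s$ costs at most $10\sum_s\beta_s\le b$. The number of items of $A$ on which a solution $X$ beats it is at most
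\[
\sum_s\frac{6|A_s|\,c(X)}{\beta_s}\le\frac{180\,|A|\,c(X)}b\sum_{s\ge0}\Bigl(\frac34\Bigr)^s=\kappa\,|A|\,\frac{c(X)}b.\qedhere
\]
\end{proof}

\subsection{Consequences for covering problems}
Consider a covering integer program $\min\{c^\top x: Mx\ge b,\ x\in\mathbb{Z}_{\ge0}^n\}$, where $M$ is a known nonnegative integer matrix with $d$ rows, the entries of $b$ increase online, and $x$ may never decrease. The rows are items, the columns are options, and each increase of an entry of $b$ is a request with $\Delta=1$. Theorem~\ref{thm:det} therefore gives a ratio of $O(\sqrt d)$.

\begin{remark}\label{rem:max}
Our upper bounds also hold if the supply of an item is $y_j(X):=\max_{i\in X}a_{ij}$ instead of a sum. Let $\B_j(v)$ be an option of cost at most $v$ with the largest $a_{ij}$, and let $q_{ij}(z)$ be $1$ if $a_{ij}>z$ and $0$ otherwise. Then \eqref{eq:topup}, \eqref{eq:q}, and \eqref{eq:p} are immediate. Inequality~\eqref{eq:width} holds because $q_{ij}(z)=0$ when $c_i\le\beta/m$ and $z\ge z_j^0$. All other steps use only the fact that adding options never decreases the supply.
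\end{remark}

In a set system, say that an element $e$ \emph{dominates} an element $e'$ if every set containing $e$ contains $e'$. The \emph{width} of the system is the largest number of elements none of which dominates another.

\begin{corollary}
Online weighted set cover on a known set system of width $w$ admits a deterministic polynomial-time $O(\sqrt w)$-competitive algorithm.
\end{corollary}
\begin{proof}
By Dilworth's theorem, we can partition the elements in polynomial time into $w$ chains, in each of which later elements dominate earlier ones. Every set $i$ meets every chain $j$ in a prefix; let $a_{ij}$ be its length. The $\ell$-th element of chain $j$ is covered by $X$ exactly when $\max_{i\in X}a_{ij}\ge\ell$. Now apply Theorem~\ref{thm:det} and Remark~\ref{rem:max} with $d=w$ and $\Delta=1$.
\end{proof}

\section{Randomized Algorithm for Arbitrary Requests}\label{sec:rand}
When $\Delta$ is large, a request says little about the items on which the optimum is ahead. We now show that randomization can replace $\Delta$ by $\Lambda:=1+\ln d$.

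\begin{theorem}\label{thm:rand}
For all $1\le\Delta\le d$, there is a randomized algorithm for the multi-item multi-option ski rental problem that is $O(\sqrt{d\Lambda})$-competitive against an oblivious adversary.
\end{theorem}

\subsection{The algorithm}
Fix a phase with parameter $v$. Since $1\le\Lambda\le d$, we can choose an integer $h\ge0$ such that $k:=2^h$ satisfies $\sqrt{d/\Lambda}\le k<2\sqrt{d/\Lambda}$. Let $K^\star:=\K([d],\kappa dv/k)$.

A \emph{signature} is a tuple $\sigma=(A_0,\ldots,A_h)$ of subsets of $[d]$ with $|A_\ell|\le2^\ell$ for all $\ell$. We associate with it the solution
\[
Q_\sigma:=K^\star+\sum_{\ell=0}^h\K(A_\ell,2\kappa v).
\]
There may be arbitrarily many solutions of cost at most $v$ with pairwise incomparable supplies. Nevertheless, the signatures account for all of them.

\begin{lemma}\label{lem:container}
For every solution $X$ with $c(X)\le v$, there is a signature $\sigma$ with $y(Q_\sigma)\ge y(X)$.
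\end{lemma}
\begin{proof}
Let $A_h:=\{j:y_j(X)>y_j(K^\star)\}$. For $\ell=h,\ldots,0$, let
\[
A_{\ell-1}:=\{j\in A_\ell:y_j(X)>y_j(\K(A_\ell,2\kappa v))\}.
\]
Lemma~\ref{lem:stable} gives $|A_h|\le2^h$ and $|A_{\ell-1}|\le|A_\ell|/2$. Hence $\sigma:=(A_0,\ldots,A_h)$ is a signature and $A_{-1}=\emptyset$. An item outside $A_h$ is supplied at least as well by $K^\star$ as by $X$. An item in $A_\ell\setminus A_{\ell-1}$ is supplied at least as well by $\K(A_\ell,2\kappa v)$.
\end{proof}

Buying all of $Q_\sigma$ whenever we change the signature would lose a factor that grows with $h$. To avoid this, we change the small sets of a signature less often than the large ones. Call $(A_0,\ldots,A_\ell)$ the \emph{level-$\ell$ prefix} of $\sigma$. At the start of the phase, give every level-$\ell$ prefix an independent exponential weight with mean $\eta_\ell:=2^{-\ell/2}$. The \emph{score} of a signature is the sum of the weights of its $h+1$ prefixes.

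A signature $\sigma$ is \emph{alive} on day $t$ if the sum of $r_s(y(Q_\sigma))$ over the days $s\le t$ of the phase is at most $v$. The phase first buys $K^\star$. On each day, it gives up if no signature is alive. Otherwise, it selects the alive signature with the highest score, which we call the \emph{leader}. For every prefix $(A_0,\ldots,A_\ell)$ of the leader that is not yet marked as \emph{used}, it buys $\K(A_\ell,2\kappa v)$ and marks the prefix. It then pays the rent. This is a multi-scale version of following the perturbed leader~\cite{kv}, with scales arranged as in a chaining argument.

\subsection{Analysis}
The set of alive signatures shrinks over time and does not depend on the weights. The next lemma uses nothing else about the input.

\begin{lemma}\label{lem:leader}
The expected number of used prefixes in a phase is at most $68\Lambda k$.
\end{lemma}
\begin{proof}
Let $M$ be the largest score of any signature. We first show that the expected number of used level-$\ell$ prefixes is at most $e(1+\E[M]/\eta_\ell)$.

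Fix a level-$\ell$ prefix $\pi$, and condition on all weights except its own weight $\omega$. Consider a day $t$ on which some alive signature has prefix $\pi$. Define the \emph{margin} of $\pi$ on that day as the best alive score with prefix $\pi$ minus the best alive score without it, or $+\infty$ if all alive signatures have prefix $\pi$. The margin equals $\omega-\tau_t$ for some $\tau_t\in[-\infty,\infty)$ that does not depend on $\omega$. Let $\tau$ be the minimum of $\tau_t$ over these days, or $+\infty$ if there are none.

If $\pi$ is used, then $\omega\ge\tau$. Call $\pi$ \emph{strong} if its margin is at least $\eta_\ell$ on some day, that is, if $\omega\ge\tau+\eta_\ell$. The exponential distribution satisfies $\Pr[\omega\ge\tau+\eta_\ell]\ge\Pr[\omega\ge\tau]/e$ for every $\tau$. Hence the expected number of used level-$\ell$ prefixes is at most $e$ times the expected number of strong ones.

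Now fix all weights. For each strong level-$\ell$ prefix, pick a day on which its margin is at least $\eta_\ell$. The leader of that day has this prefix, so the days are distinct. Let them be $t_1<\cdots<t_s$, with prefixes $\pi_1,\ldots,\pi_s$. The leader of day $t_{i+1}$ was alive on day $t_i$ and does not have prefix $\pi_i$. Its score is therefore lower than that of the leader of day $t_i$ by at least $\eta_\ell$. All scores lie in $[0,M]$, so $s\le1+M/\eta_\ell$. This proves the bound for level $\ell$.

It remains to bound $\E[M]$. The number $N_\ell$ of level-$\ell$ prefixes is at most $\prod_{i=0}^\ell(d+1)^{2^i}$, so $1+\ln N_\ell\le2^{\ell+1}\Lambda$. The expected maximum of $N$ independent exponential variables with mean $\eta$ is at most $\eta(1+\ln N)$. With $G:=\sum_{\ell=0}^h2^{\ell/2}$, we obtain
\[
\E[M]\le\sum_{\ell=0}^h\eta_\ell\,2^{\ell+1}\Lambda=2\Lambda G.
\]
We have $\sum_\ell1/\eta_\ell=G$, $G^2\le12k$, and $h+1\le k$. Summing over all levels, the expected number of used prefixes is at most $e(h+1+2\Lambda G^2)\le25e\Lambda k\le68\Lambda k$.
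\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
\emph{Giving up.} If $\opt(t)\le v$, then Lemma~\ref{lem:container}, applied to $\OPT(t)$, gives a signature that is alive on day $t$. Moreover, the day on which the phase gives up does not depend on the weights.

\emph{Cost of a phase.} Whenever $\sigma$ is the leader, the supply of the phase is at least $y(Q_\sigma)$. Since $\sigma$ is alive on the last day it leads, the total rent paid on the days it leads is at most $v$. We charge this rent to its level-$h$ prefix, which is $\sigma$ itself. Each used prefix also causes a purchase of cost at most $2\kappa v$. By Lemma~\ref{lem:leader}, the expected cost of the phase is at most
\[
\frac{\kappa dv}k+68\Lambda k\,(2\kappa+1)v=O(\sqrt{d\Lambda})\cdot v.
\]
Lemma~\ref{lem:doubling} completes the proof.
\end{proof}

\section{Consistency-Robustness Trade-Offs}\label{sec:pred}
Predictions can now be added by known methods. Part~(a) below is a standard switching argument; see, e.g.,~\cite{mahdian}. Part~(b) runs the geometric schedule of~\cite{sla} along the predicted input.

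\begin{theorem}\label{thm:pred}
Suppose that there is a $\gamma$-competitive algorithm, and let $\lambda\in(0,1)$.
\begin{enumerate}[(a)]
\item With a solution prediction, there is a $(1+\lambda)$-consistent $(1+1/\lambda)\gamma$-robust algorithm.
\item With an input prediction, there is a $(1+\lambda)$-consistent $\bigl(\gamma+(1+\lambda)^2/\lambda\bigr)$-robust algorithm.
\end{enumerate}
Both algorithms are deterministic if the given one is. The construction in~(a) also preserves polynomial running time.
\end{theorem}
\begin{proof}
(a) Simulate the given algorithm, and let $C_t$ be its total cost through day $t$. Let $P_t:=\cost_t(\Xpred)$. On a day with $C_t\le\lambda P_t$, catch up with all purchases of the simulated algorithm. On any other day, buy $\Xpred$ unless we have already done so. Let $t'$ and $t''$ be the last days of the first and second kind. Our total cost is at most $C_{t'}+P_{t''}$, where a term is omitted if its day does not exist. Since $C_{t'}\le\lambda P_{t'}$ and $P_{t''}\le C_{t''}/\lambda$, this is at most
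\[
\min\{(1+\lambda)P_T,\ (1+1/\lambda)C_T\}.
\]
Taking expectations gives both bounds.

(b) Let $\theta:=\lambda/(1+\lambda)$, and let $V$ be the optimal cost of the predicted input. Consider a day $t$ through which the input agrees with the prediction. If $\opt(t)=0$, no purchase is needed and the rent is zero. Otherwise, say that $t$ is in class $i\ge0$ if $\theta^{i+1}V<\opt(t)\le\theta^iV$. On the first day of class $i$, buy an optimal solution for the longest prefix of the prediction whose optimal cost is at most $\theta^iV$. This purchase and the rents of all days of class $i$ cost at most $\theta^iV$ in total. Our cost through a day $t$ of class $i$ is thus at most
\[
\frac{\theta^iV}{1-\theta}=(1+\lambda)\theta^iV\le\frac{(1+\lambda)^2}\lambda\opt(t).
\]
If the prediction is correct, we pay at most $(1+\lambda)V$. If the input departs from the prediction or outlasts it, we run the given algorithm on the remaining days, at an additional expected cost of at most $\gamma\cdot\opt(T)$.
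\end{proof}

Theorems~\ref{thm:det}, \ref{thm:rand}, and~\ref{thm:pred} give all upper bounds in Table~\ref{tab:results}.

\section{Lower Bounds}\label{sec:lb}
We prove the following two theorems.

\begin{theorem}\label{thm:lbdet}
Let $1\le\Delta\le d$ and $\lambda\in(0,1)$. Every deterministic algorithm has competitive ratio at least $\sqrt{d\Delta}/2$. With a solution prediction, every deterministic $(1+\lambda)$-consistent algorithm has robustness at least $\sqrt{d\Delta}/(4\lambda)$.
\end{theorem}

\begin{theorem}\label{thm:lbrand}
Let $\lambda\in(0,1)$ and $m:=\lfloor\sqrt d\rfloor$. On demand inputs, every randomized algorithm has competitive ratio at least $m/6$. With a solution prediction, every randomized $(1+\lambda)$-consistent algorithm has robustness at least $m/(36\lambda)$. This remains true if the total demands are predicted as well.
\end{theorem}

Both proofs use a block menu of the kind familiar from lower bounds for online set cover~\cite{alon}. It has exponentially many options. Take $k$ disjoint \emph{blocks} of $D$ items each, where $kD\le d$, and ignore the other items. For every way of choosing one item from each block, there is a \emph{small} option of cost $1$ that supplies one unit of each chosen item.

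For the robustness bounds, we add a \emph{large} option of cost $C$ that supplies infinitely many units of every item. The prediction is always the large option. The \emph{long ending} continues an input by using every item until it has been used $N:=\ceil{C}+D$ times. After the long ending, every feasible solution without the large option costs at least $N$. The optimal cost is then $C$, and the prediction is correct. All requests below are hard requirements, and we may assume that the algorithm always meets them.

\begin{proof}[Proof of Theorem~\ref{thm:lbdet}]
Let $k:=\lfloor\sqrt{d/\Delta}\rfloor$ and $D:=k\Delta$. Then $kD\le d$ and $D\ge\sqrt{d\Delta}/2$. The adversary visits the blocks in order, and stops as soon as the algorithm has bought the large option or at least $D$ small options.

On entering a block, the adversary lets $W$ consist of $\Delta$ items of the block with zero supply, or all such items if there are fewer. This set is nonempty, since fewer than $D$ small options have been bought. The adversary then repeats the following until $W$ is empty. It requires that some item of $W$ have positive supply, and after the algorithm responds, it removes from $W$ all items with positive supply.

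A small option supplies only one item of the block. Hence, if $W$ initially has $\Delta$ items, emptying it takes at least $\Delta$ new small options. If $W$ initially has fewer, then emptying it leaves all $D$ items of the block with positive supply, so at least $D$ small options have been bought. As $D=k\Delta$, the adversary stops no later than the end of the last block.

At that point the optimal cost is at most $1$. Indeed, the sets requested within a block are nested and nonempty, so one small option meets all of them. Without the large option, the competitive ratio is therefore at least $D$.

Now add the large option with $C:=D/(2\lambda)$. Suppose that the algorithm has not bought it when the adversary stops. Then it has already paid at least $D$. After the long ending it pays at least $\min\{D+C,N\}=(1+2\lambda)C$, contradicting its consistency. So it has bought the large option on an input of optimal cost at most $1$, and its robustness is at least $C\ge\sqrt{d\Delta}/(4\lambda)$.
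\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbrand}]
Let $k:=D:=m$. On day $s=1,\ldots,m$, an item of block $s$ is used, chosen uniformly and independently. We call these $m$ days the \emph{short input}. Its optimal cost is at most $1$. Let $F$ be the number of small options bought during these days, and let $L$ be the event that the large option is bought during these days. Probabilities are taken over both the input and the algorithm.

Call day $s$ \emph{lucky} if at most $m/4$ small options have been bought before it and one of them supplies the item used that day. Each day is lucky with probability at most $1/4$. If $L$ does not occur and $F\le m/4$, then every unlucky day forces the purchase of a small option, so at least $3m/4$ days are lucky. By Markov's inequality, this has probability at most $1/3$. Therefore
\begin{equation}\label{eq:lb}
\Pr[L]+\Pr[F>m/4]\ge2/3.
\end{equation}
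Without the large option, this gives $\E[F]\ge m/6$ and proves the first claim.

Now add the large option with $C:=m/(12\lambda)$. If the short input is followed by the long ending, the algorithm pays at least $\min\{F+C,N\}\ge C+\min\{F,m\}$. The total demands are then the same for every short input, so predicting them reveals nothing. Consistency implies that $\E[\min\{F,m\}]\le\lambda C=m/12$, and hence $\Pr[F>m/4]\le1/3$. By~\eqref{eq:lb}, we have $\Pr[L]\ge1/3$. On some short input, the expected cost is thus at least $C/3=m/(36\lambda)$.
\end{proof}

Finally, consider input predictions. A $\rho$-robust algorithm that is given a fixed prediction is $\rho$-competitive, so the bounds on the competitive ratio above apply to its robustness. In addition, for $d=1$ and $\lambda\in(0,1)$, every $(1+\lambda)$-consistent randomized algorithm that is given a predicted number of days has robustness at least $(1+\lambda)^2/(2\lambda)$ \cite[Theorem~5]{sla}. For a demand input that uses only one item, this prediction is an input prediction. Taking the larger of the two bounds gives the last column of Table~\ref{tab:results}.

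\end{document}
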